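# THE PRICE OF PIVOTAL MONITORS: TIGHT SAMPLE COMPLEXITY FOR LEARNING OBEDIENT INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defense that relies on several monitors must learn which intervention is useful and which recommendations the monitors have reason to follow. ORBIT (Anonymous, 2026) learns both with one linear program. Its guarantee depends on the least-covered constraint, on a Lagrange multiplier, and on the product of the numbers of contexts and monitors. We remove all three dependences with a polynomial-time learner. Its obedience error from $N$ records has order $\sqrt{(\kappa+\log(m/\delta))/N}$, where $m$ counts monitors and $\kappa$ is the largest number of contexts that a monitor cannot tell apart.

For a fixed intervention set and $\kappa\ge3$, we prove lower bounds that match our sample sizes up to constant factors. They reveal an exact threshold in the permitted deviation regret. At the threshold, the sample size does not depend on $m$. At any fixed fraction below it, competing with the best obedient policy to a small fixed accuracy takes $\Theta(m^2\log m)$ records.

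## 1 INTRODUCTION

Supervising a tool-using agent with a committee of monitors raises an incentive problem. The monitors weigh missed attacks and interrupted work differently, so one of them may prefer to change the report it was asked to give. ORBIT addresses this by fitting a Bayes correlated equilibrium (Bergemann & Morris, 2016) to replayed decisions. With $S$ contexts, $m$ monitors, $D$ interventions, $Q$ obedience constraints and gain bound $G$, its Theorem 1 bounds the excess deviation regret by

$$O\Big(G\sqrt{\big(Sm\log D+\log(Q/\delta)\big)/n_{\min}}\Big),$$

where $n_{\min}$ is the smallest number of decisions supporting a constraint. Its utility bound multiplies this error by a bound $L$ on the empirical multipliers. Nearby work avoids such multipliers by relaxing estimated constraints, in constrained decision processes, sequential persuasion and contextual bandits (Vaswani et al., 2022; Bacchiocchi et al., 2024; Ben Yahmed, 2026).

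Those results leave open how much data obedience itself requires. The answer depends on what each monitor knows and on how often its report decides the median. Appendix A discusses earlier work and the ideas we take from it.

This paper has three contributions: **(1)** We strengthen ORBIT's theorem, using no coverage or multiplier assumption, and replace its exponential program by programs of size linear in $m$ (§2). **(2)** We prove matching lower bounds for every learner (§3.1). **(3)** We locate the regret level below which obedience becomes expensive to learn (§3.2). Table 1 compares the guarantees.

Table 1: Comparison with ORBIT's Theorem 1 and Corollary 1, for fixed $D$, unit value bounds and up to constants.

| Claim | ORBIT | This paper | Evidence |
|---|---|---|---|
| Obedience needs no coverage. | $\sqrt{(Sm+\log(Q/\delta))/n_{\min}}$ | $\sqrt{(\kappa+\log(m/\delta))/N}$ | Thm. 1 |
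| Utility needs no multiplier. | $\sqrt{(Sm+\log(1/\delta))/N}+L\cdot$ constraint error | $\sqrt{(S+\log(1/\delta))/N}$ | Thm. 1 |
| A positive tolerance can be met exactly. | Required coverage diverges | Finite sample size | Cor. 1 |
| The sample sizes are optimal. | No lower bound | Matching bounds; exact threshold | Thm. 2, Cor. 2 |
| Training is polynomial. | $SD^m$ variables | $O(Sm)$ variables | Prop. 1 |

## 2 Learning an Obedient Mediator from Replay

We use ORBIT's model. There are $S$ contexts, $m\ge3$ monitors, and an ordered set $\mathcal D$ of $D\ge2$ interventions. A policy $x$ assigns to each context $s$ a distribution $x_s$ over recommendation profiles $c\in\mathcal D^m$. Monitor $i$ sees $c_i$ and the *group* $v$ containing $s$ in a known partition of the contexts. Each monitor has its own partition, and every group has at most $\kappa\le S$ contexts.

Let $k=\lceil m/2\rceil$ and let $g(c)$ be the median, the $k$-th smallest entry of $c$. For a fixed $\eta\in[0,1]$, the platform executes $d$ with probability

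$$K(d\mid c)=(1-\eta)\mathbf 1\{g(c)=d\}+\frac\eta m\sum_i\mathbf 1\{c_i=d\}.$$

Write $\pi_x(d\mid s)=\sum_cx_s(c)K(d\mid c)$, and define

$$\theta=1-\eta+\frac\eta m,\qquad \rho=\frac{\eta}{m\theta}.$$

A pivotal monitor, whose report decides the median, can move probability $\theta$. Any other monitor can move only the fraction $\rho$ of that amount.

Let $\bar Y(s,d)$ and $\bar Z_i(s,d)$ be the values of $d$ to the platform and to monitor $i$, multiplied by the probability of $s$. Let $\bar H(s,d)$ be the benign cost, multiplied by the probability of $s$ among benign decisions. Utility and cost are

$$U(x)=\sum_{s,d}\pi_x(d\mid s)\bar Y(s,d),\qquad F(x)=\sum_{s,d}\pi_x(d\mid s)\bar H(s,d).$$

In the deviation $q=(i,v,a\to b)$, monitor $i$ reports $b$ whenever it sees $v$ and is recommended $a$. Its gain is

$$G_q(x)=\sum_{s\in v}\sum_{c:\,c_i=a}x_s(c)\sum_d\big[K(d\mid b,c_{-i})-K(d\mid c)\big]\bar Z_i(s,d),\tag{1}$$

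and $\mathrm{Reg}_{\rm dev}(x)=\max_q[G_q(x)]_+$. Given a tolerance $\varepsilon_{\rm CE}\ge0$ and a budget $\alpha$, the benchmark $x^\star$ maximizes $U$ subject to $\mathrm{Reg}_{\rm dev}\le\varepsilon_{\rm CE}$ and $F\le\alpha$.

**Definition 1 (Meeting a target).** *Let $\varepsilon\in(0,1]$ and $\varepsilon_{\rm tgt}\ge\varepsilon_{\rm CE}$. A policy $x$ meets the target $(\varepsilon,\varepsilon_{\rm tgt})$ if*

$$U(x)\ge U(x^\star)-\varepsilon V,\qquad F(x)\le\alpha+\varepsilon F_{\max},\qquad \mathrm{Reg}_{\rm dev}(x)\le\varepsilon_{\rm tgt},$$

*where $V$ and $F_{\max}$ are the bounds below. The margin of the target is $\Gamma=\varepsilon_{\rm tgt}-\varepsilon_{\rm CE}+\varepsilon\,\varepsilon_{\rm CE}$.*

### 2.1 Estimating Values from Replay Records

Training record $j\le N$ supplies arrays $Y_j,Z_{1j},\dots,Z_{mj}$, indexed by $(s,d)$. Benign record $j\le N_{\rm ben}$ supplies an array $H_j$. The two sequences may depend on each other. Substituting sample means for the population arrays defines $\widehat U$, $\widehat F$ and $\widehat G_q$.

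**Assumption 1 (Bounded, unbiased replay).** *The benchmark program is feasible. For known positive $V,F_{\max},G$, every record satisfies*

$$\sum_s\max_d|Y_j(s,d)|\le V,\qquad \sum_s\max_d|H_j(s,d)|\le F_{\max},\qquad \theta\sum_s\max_{a,b}\big(Z_{ij}(s,b)-Z_{ij}(s,a)\big)\le G.$$

*Given the earlier records in their own sequence, $Y_j$, $H_j$ and the differences $Z_{ij}(s,b)-Z_{ij}(s,a)$ have their population values as conditional means.*

In ORBIT a record is one decision, so its arrays vanish outside one context. Our $G$ is then ORBIT's bound on a raw deviation gain: no report change gains more, and a monitor gains exactly $\theta(Z_{ij}(s,b)-Z_{ij}(s,a))$ when $k-1$ others report the lowest action and the rest report the highest. Assumption 1 thus keeps ORBIT's boundedness and unbiasedness. It drops the conditions on coverage, empirical feasibility and multipliers. A record may also average many dependent decisions of one actor, in which case $N$ counts actors.

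### 2.2 Fitting the Policy

For $\delta\in(0,1)$, define the allowances

$$\zeta_U=V\sqrt{\frac{2(S\log D+\log(6/\delta))}{N}},\qquad \zeta_F=F_{\max}\sqrt{\frac{2(S\log D+\log(6/\delta))}{N_{\rm ben}}},$$

$$\zeta_G=2G\sqrt{\frac{2\kappa\log D+\log(3m/\delta)}{N}}.$$

The learner takes a mixing weight $\tau\in[0,1]$ and has three steps.

1. Find $x^0$ with $\widehat G_q(x^0)\le0$ for all $q$. Such a policy always exists (Appendix B).
2. Let $x^1$ maximize $\widehat U$ subject to $\widehat F\le\alpha+\zeta_F$ and $\widehat G_q\le\varepsilon_{\rm CE}+\zeta_G$ for all $q$. If this is infeasible, set $x^1=x^0$.
3. Put $\bar x=(1-\tau)x^1+\tau x^0$. If $(1-\tau)\varepsilon_{\rm CE}+2\zeta_G<\rho G$, output $\widehat x=\bar x$. Otherwise output the unanimous policy $\widehat x_s(d,\dots,d)=\pi_{\bar x}(d\mid s)$.

Proposition 1 in Appendix B implements these steps in polynomial time.

### 2.3 Learning Guarantee and Sufficient Sample Size

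**Theorem 1 (Learning without coverage or multipliers).** *Under Assumption 1, with probability at least $1-\delta$,*

$$\mathrm{Reg}_{\rm dev}(\widehat x)\le\min\{\rho G,\ (1-\tau)\varepsilon_{\rm CE}+2\zeta_G\},$$

$$F(\widehat x)\le\alpha+2\zeta_F+2\tau F_{\max},\qquad U(x^\star)-U(\widehat x)\le2\zeta_U+2\tau V.$$

The proof is in Appendix C.1. Taking $\tau=0$ improves the order of all three of ORBIT's bounds. The allowance $\zeta_G$ does not depend on the number of groups, even logarithmically, and it covers groups that never occur in training. A positive $\tau$ exchanges some utility and budget for stricter obedience.

**Corollary 1 (Sample size sufficient for a target).** *Under Assumption 1, the learner with $\tau=\varepsilon/4$ meets the target $(\varepsilon,\varepsilon_{\rm tgt})$ with probability at least $1-\delta$ if*

$$\min\{N,N_{\rm ben}\}\ge\frac{32(S\log D+\log(6/\delta))}{\varepsilon^2}\quad\text{and}\quad N\ge\frac{256\,G^2(2\kappa\log D+\log(3m/\delta))}{\Gamma^2}.$$

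*The second condition is not needed if $\varepsilon_{\rm tgt}\ge\rho G$.*

ORBIT's corresponding bound has denominator $(\varepsilon_{\rm tgt}-\varepsilon_{\rm CE})^2$. Ours stays finite at $\varepsilon_{\rm tgt}=\varepsilon_{\rm CE}>0$, where the output satisfies the benchmark's own obedience constraints.

## 3 Lower Bounds and Consequences

### 3.1 The Sample Sizes Cannot Be Reduced

**Theorem 2 (Sample size necessary for a target).** *Let $\eta\in(0,1]$, $3\le\kappa\le S$, $\varepsilon\le1/32$ and $\delta\le1/16$. Suppose a possibly randomized learner, given $\alpha$ and the partitions, meets the target with probability at least $1-\delta$ on every instance of Assumption 1 with i.i.d. single-decision records. There is an absolute constant $c_0>0$ such that:*

*(a) $\min\{N,N_{\rm ben}\}\ge c_0(S+\log(1/\delta))/\varepsilon^2$.*

*(b) If $\varepsilon_{\rm tgt}\le\rho G/64$, then $N\ge c_0G^2(\kappa+\log(m/\delta))/\Gamma^2$. In particular, no finite $N$ suffices for $\varepsilon_{\rm tgt}=0$.*

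*(c) For all $t,\eta\in(0,1)$ there is $c_1=c_1(t,\eta)>0$ such that the bound in (b), with $c_1$ in place of $c_0$, holds whenever $\varepsilon_{\rm tgt}\le t\rho G$ and $\max\{\varepsilon,\delta,1/m\}\le c_1$.*

The proof is in Appendices C.2 and C.3. Let $N^\star$ be the least sufficient $N$ when enough benign records are available. For fixed $D$, in the range of part (b), Corollary 1 and Theorem 2 give

$$N^\star=\Theta\!\left(\frac{S+\log(1/\delta)}{\varepsilon^2}+\frac{G^2\,(\kappa+\log(m/\delta))}{(\varepsilon_{\rm tgt}-\varepsilon_{\rm CE}+\varepsilon\,\varepsilon_{\rm CE})^2}\right).$$

For $\varepsilon_{\rm tgt}\ge\rho G$, the same holds with the second term deleted.

In the hard instances, the platform wants to block in a context where every monitor objects. The best mediator keeps a monitor obedient by also recommending a block in contexts where that monitor slightly favors one, and making it pivotal there. Pivotality magnifies a slight preference by $1/\rho$. A competing learner must detect these preferences across about $\kappa$ contexts. It must also rely on a constant fraction of the monitors and misjudge none of them, which costs $\log(m/\delta)$.

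### 3.2 Obedience Becomes Expensive at an Exact Threshold

**Corollary 2 (Threshold at $\rho G$).** *Fix $S\ge\kappa\ge3$, $D$ and $t,\eta\in(0,1)$. Let $\varepsilon_{\rm CE}=0$, and fix sufficiently small $\varepsilon,\delta>0$. As $m\to\infty$,*

$$N^\star=\Theta(1)\ \text{ for }\ \varepsilon_{\rm tgt}=\rho G,\qquad N^\star=\Theta(m^2\log m)\ \text{ for }\ \varepsilon_{\rm tgt}=t\rho G.$$

This follows from Corollary 1 and Theorem 2(c), because $1/\rho=1+m(1-\eta)/\eta$. Unanimous recommendations achieve regret $\rho G$ with no knowledge of monitor preferences. Improving on that level by even one percent requires a sample that grows faster than $m^2$.

### 3.3 The Original Program Can Lose All Utility

ORBIT's program is step 2 without the added allowances. Lemma 1 below is uniform over policies, so that program's solution also has regret at most $\varepsilon_{\rm CE}+\zeta_G$ with our smaller $\zeta_G$. ORBIT's Appendix H has $D=2$, $\kappa=1$, $m\le5$ and $\delta=0.05$. With 32 contexts, its allowance falls below the trivial bound $G$ once every context has 241 supporting records. Ours does so with 29 records in total.

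The multiplier, however, cannot be dropped from that program's utility bound. Take one context, $\eta>0$, $\varepsilon_{\rm CE}=0$ and zero costs. The platform earns $V$ from the highest action and zero otherwise. In each record, all monitors score the highest action $\pm G/\theta$ according to one fair coin, and score the others zero. Every policy is obedient, so $U(x^\star)=V$. For any odd $N$, the sample mean of the coins is negative with probability $1/2$. The unrelaxed constraints then forbid recommending the highest action, and the utility is zero.

## 4 Limitations

Like ORBIT's theorem, our results treat a single report change, with the continuation rule and reference distribution held fixed. They do not verify Assumption 1 for any recorded data. The lower bounds are worst-case and use monitors with unrelated preferences, so structured preferences may be easier to learn. We do not claim optimal dependence on a growing $D$, and the obedience lower bound requires $\kappa\ge3$. For targets between $\rho G/64$ and $\rho G$, tightness is proved only under the conditions of Theorem 2(c).

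## 5 Conclusion

The data needed to learn an obedient intervention policy separate into two costs. The first is the ordinary cost of learning one action per context. The second depends on the largest information group and the logarithm of the committee size, and it arises only below the regret that unanimity already guarantees. Neither cost involves minimum coverage or a Lagrange multiplier.

## REFERENCES

Anonymous. ORBIT: Online regret-bounded intervention for tool-using agents. Submission to ICLR 2027, 2026.

F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077, 2024.

A. Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11(2), 2016.

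M. Castiglioni, A. Celli, and N. Gatti. Persuading voters: It's easy to whisper, it's hard to speak loud. arXiv:1908.10620, 2019.

J. Chan, S. Gupta, F. Li, and Y. Wang. Pivotal persuasion. *Journal of Economic Theory*, 180, 2019.

S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In *STOC*, 2016.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

C. Heese and S. Lauermann. Persuasion and information aggregation in elections. ECONtribute Discussion Paper 112, 2021.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *ICML*, 2012.

A. Kontorovich and A. Painsky. Distribution estimation under the infinity norm. arXiv:2402.08422, 2024.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), 2008.

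A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

J. M. Shah, I. A. Kash, and N. Parde. A Bayesian correlated equilibrium for early insider-threat detection. arXiv:2609.03096, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. In *NeurIPS*, 2022.

C. Zhou, T. H. Nguyen, and H. Xu. Algorithmic information design in multi-player games: Possibility and limits in singleton congestion. arXiv:2109.12445, 2021.

## APPENDICES

**Appendix organization.** Appendix A credits related work, Appendix B constructs the training programs, and Appendix C proves the upper and lower bounds.

## A EXTENDED RELATED WORK

**Mediated monitoring.** Shah et al. (2026) coordinate security monitors through correlated recommendations and a median. ORBIT supplies our model and benchmark. It also observes that unanimous recommendations reproduce any action policy and leave each monitor an influence of $\eta/m$. The cap $\rho G$ in Theorem 1 follows from this observation. We show that the cap is an exact statistical threshold.

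**Learning under estimated constraints.** Relaxing empirical constraints to keep the benchmark feasible is an established idea. Dughmi & Xu (2016) and Bacchiocchi et al. (2024) use it for persuasion, and the latter show that exact persuasiveness is unattainable in their setting with unknown rewards. Ben Yahmed (2026) uses it for contextual bandits without strict feasibility. Vaswani et al. (2022) show that strict feasibility in constrained MDPs costs an inverse squared Slater margin, which parallels the term $\varepsilon\varepsilon_{\rm CE}$ in $\Gamma$. We claim neither relaxation nor mixing with a strictly feasible point as new. Our additions are the obedience bound in Lemma 1 and the matching bounds in Theorem 2(b,c).

**Pivotal voters.** Chan et al. (2019) and Heese & Lauermann (2021) persuade voters by controlling the states in which they are pivotal. Our hard instances use this mechanism and hide from the mediator which states those should be.

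**Statistical and computational tools.** Lemma 1 parallels sup-norm distribution estimation, where the error does not grow with the alphabet (see Kontorovich & Painsky, 2024). Theorem 2(a) is the standard classification lower bound. It and the first step of Lemma 2 use Assouad's method (Tsybakov, 2009). A logarithmic price for selecting many items without error appears in Kalyanakrishnan et al. (2012). Proposition 1 follows the approach of optimizing over marginals of the recommendation distribution (Papadimitriou & Roughgarden, 2008; Castiglioni et al., 2019; Zhou et al., 2021).

## B The Training Programs

**Proposition 1 (Feasibility and size).** *Step 1 is always feasible. Steps 1 and 2 have exact linear formulations with $O(SmD^4)$ variables and constraints. For rational inputs, the output can be computed in polynomial time as an explicit list of profiles and probabilities.*

*Proof.* Consider a finite game with one player $(i,v)$ for each monitor and each of its groups. Each player chooses an action in $\mathcal D$, and these choices determine a profile $c(s)$ in every context. Player $(i,v)$ receives $\sum_{s\in v}\sum_dK(d\mid c(s))\widehat Z_i(s,d)$, where $\widehat Z_i$ is the sample mean. Every finite game has a mixed equilibrium (Nash, 1951). Let $x^0_s$ be the law of $c(s)$ under one. For $q=(i,v,a\to b)$, the gain $\widehat G_q(x^0)$ is the probability that $(i,v)$ plays $a$, times its payoff gain from playing $b$ instead. This is at most zero.

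For the size bound, call $z=(z_{k-1},z_k,z_{k+1})$ the *center* of $c$ if $z_r$ is the $r$-th smallest entry of $c$ for these three values of $r$. The $(k-1)$-th and $k$-th smallest entries of $c_{-i}$ are

$$(z_k,z_{k+1})\ \text{ if }c_i<z_k,\qquad (z_{k-1},z_{k+1})\ \text{ if }c_i=z_k,\qquad (z_{k-1},z_k)\ \text{ if }c_i>z_k.$$

The median $g(b,c_{-i})$ is $b$ clipped to the interval between these two entries. Hence $\pi_x$, $\widehat U$, $\widehat F$ and all $\widehat G_q$ are linear in

$$\lambda_{s,z}=P_{x_s}(\text{center }z),\qquad y_{s,z,i,a}=P_{x_s}(\text{center }z,\ c_i=a).$$

These variables are nonnegative and satisfy $\sum_z\lambda_{s,z}=1$. For all $i$ and all $r\in\{k-1,k,k+1\}$, they also satisfy

$$\sum_ay_{s,z,i,a}=\lambda_{s,z},\qquad \sum_i\sum_{a<z_r}y_{s,z,i,a}\le(r-1)\lambda_{s,z},\qquad \sum_i\sum_{a\le z_r}y_{s,z,i,a}\ge r\lambda_{s,z}.\tag{2}$$

Conversely, take any solution and fix $(s,z)$. If $\lambda_{s,z}=0$, its $y$ variables vanish. Otherwise divide (2) by $\lambda_{s,z}$. The integer points of the resulting polytope are exactly the profiles with center $z$. Its constraints sum over the sets $\{i\}\times\mathcal D$ and the sets $[m]\times(\text{initial segment of }\mathcal D)$. Each family is laminar, meaning that any two members are nested or disjoint.

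The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41), so the polytope has integer vertices. A rational point of an explicitly given polytope can be written as a convex combination of vertices in polynomial time (Grötschel et al., 1988, Chapter 6). Mixing these combinations with weights $\lambda_{s,z}$ gives a policy with the prescribed marginals. There are at most $D^3$ centers and $SmD^2$ obedience constraints, which gives the stated size. □

## C PROOFS

### C.1 Learning Without Coverage

**Lemma 1 (Uniform error bounds).** *Under Assumption 1, with probability at least $1-\delta$, all $x$ and $q$ satisfy*

$$|\widehat U(x)-U(x)|\le\zeta_U,\qquad|\widehat F(x)-F(x)|\le\zeta_F,\qquad|\widehat G_q(x)-G_q(x)|\le\zeta_G.$$

*Proof.* The error $\widehat U-U$ is linear in $\pi_x$, so its absolute value is largest at one of the $D^S$ deterministic action rules. For a fixed rule, each record contributes a conditionally unbiased number in $[-V,V]$. By the Azuma–Hoeffding inequality, the error exceeds $\zeta_U$ with probability at most $2e^{-N\zeta_U^2/(2V^2)}=D^{-S}\delta/3$. A union bound gives failure probability $\delta/3$. The same argument applies to $F$.

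For obedience, put $B=2\kappa\log D+\log(3m/\delta)$. All empirical and population gains lie in $[-G,G]$, so the claim is trivial if $B>N$. Assume $B\le N$ and fix a monitor $i$. Write $\mathbb E_{j-1}$ for expectation given the first $j-1$ records.

A *pattern* on a group $v$ is a list $\chi=(a_s,b_s)_{s\in v}$ of action pairs. Each group has at most $D^{2\kappa}$ patterns. Define

$$X_j^{v,\chi}=\frac\theta G\sum_{s\in v}\big(Z_{ij}(s,b_s)-Z_{ij}(s,a_s)\big),\qquad M_n^{v,\chi}=\sum_{j\le n}\big(X_j^{v,\chi}-\mathbb E_{j-1}X_j^{v,\chi}\big).$$

In (1), the sum over $d$ is $1-\eta$ times one difference of action values plus $\eta/m$ times another. Its estimation error is therefore at most $\theta$ times the largest error of a difference at $s$. Choosing the worst ordered pair at each $s\in v$ gives, for every $x$ and every $q=(i,v,a\to b)$,

$$|\widehat G_q(x)-G_q(x)|\le\frac GN\max_\chi M_N^{v,\chi}.\tag{3}$$

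We control all groups with one potential. Let $p_{j,v}=\mathbb E_{j-1}\max_\chi|X_j^{v,\chi}|$. The groups are disjoint, so Assumption 1 gives $|X_j^{v,\chi}|\le1$ and $\sum_vp_{j,v}\le1$. Set $\lambda=\sqrt{B/N}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each $X=X_j^{v,\chi}$ satisfies

$$\mathbb E_{j-1}e^{\lambda(X-\mathbb E_{j-1}X)}\le e^{\lambda^2p_{j,v}}\le1+p_{j,v}(e^{\lambda^2}-1).$$

Let $W_j^v$ be the average of $\exp(\lambda M_j^{v,\chi})$ over patterns on $v$. Reversing every pair in a pattern negates $M_j^{v,\chi}$, so $W_j^v\ge1$. Hence

$$\Phi_j:=1+\sum_v(W_j^v-1)\ \ge\ \max_vW_j^v,\qquad \Phi_0=1.$$

It follows that

$$\mathbb E_{j-1}\Phi_j\le\Phi_{j-1}+(e^{\lambda^2}-1)\sum_vp_{j,v}W_{j-1}^v\le e^{\lambda^2}\Phi_{j-1},$$

and so $\mathbb E\Phi_N\le e^B$. If some $M_N^{v,\chi}$ exceeds $2\sqrt{BN}$, then $\Phi_N\ge D^{-2\kappa}e^{2B}$. By Markov's inequality, this has probability at most $D^{2\kappa}e^{-B}=\delta/(3m)$. A union bound over monitors and (3) complete the proof. □

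*Proof of Theorem 1.* Work on the event of Lemma 1. The benchmark is feasible in step 2, so $\widehat U(x^1)\ge\widehat U(x^\star)$. Consequently

$$U(x^1)\ge U(x^\star)-2\zeta_U,\qquad F(x^1)\le\alpha+2\zeta_F,\qquad G_q(x^1)\le\varepsilon_{\rm CE}+2\zeta_G.$$

Also $G_q(x^0)\le\zeta_G$. Linearity gives $G_q(\bar x)\le(1-\tau)\varepsilon_{\rm CE}+2\zeta_G$. Since $|U|\le V$ and $|F|\le F_{\max}$, passing from $x^1$ to $\bar x$ changes utility by at most $2\tau V$ and cost by at most $2\tau F_{\max}$.

The unanimous policy has the same action probabilities as $\bar x$, hence the same utility and cost. Because $2\le k\le m-1$, a single changed report leaves its median fixed. Jensen's inequality and Assumption 1 bound each of its gains by

$$\frac\eta m\sum_s\max_{a,b}\big(\bar Z_i(s,b)-\bar Z_i(s,a)\big)\le\frac{\eta G}{m\theta}=\rho G.$$

Step 3 outputs the policy with the smaller regret bound. □

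*Proof of Corollary 1.* The first condition gives $\zeta_U\le\varepsilon V/4$ and $\zeta_F\le\varepsilon F_{\max}/4$. The second gives $2\zeta_G\le\Gamma/4\le\varepsilon_{\rm tgt}-(1-\varepsilon/4)\varepsilon_{\rm CE}$. Apply Theorem 1. □

### C.2 Instances That Require Pivotal Recommendations

Rescale so that $V=F_{\max}=G=1$. Let $\bot$ and $\top$ be the lowest and highest actions, let $\phi(d)=\mathbf 1\{d=\top\}$, and let $|c|$ count the entries of $c$ equal to $\top$.

**Testing inequalities.** We use Pinsker's inequality, $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$, and the Bretagnolle–Huber inequality, $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Chapter 2). For $0<\Delta\le1/2$ we have $\log\frac{1+\Delta}{1-\Delta}\le4\Delta$. Random signs with means $\Delta$ and $-\Delta$ therefore have divergence $\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2$.

Suppose $\sigma$ is a uniform sign vector, and flipping $\sigma_e$ always changes the law of the data by divergence at most $\mathsf K$. Conditioning on the other coordinates and applying Pinsker's inequality gives

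$$\mathbb E[\sigma_e\psi]\le\sqrt{\mathsf K/2}\quad\text{for every possibly randomized statistic }\psi\in[-1,1].\tag{4}$$

**The instances.** Put $J=k-1\ge m/4$ and $r_0=m-J$. Then $m/2<r_0<m$, and $g(c)=\top$ exactly when $|c|\ge r_0$. For $\ell\le J$, monitors $2\ell-1$ and $2\ell$ form pair $\ell$. The remaining $m-2J\in\{1,2\}$ monitors are unpaired. Put $n=\lfloor(\kappa-1)/2\rfloor\ge\kappa/4$.

Fix $p,\Delta\in(0,1/2]$, $h\in[0,1]$ and hidden signs $\sigma\in\{\pm1\}^{J\times n}$. A context $o$ has probability $1-p$. Each context $(e,\omega)\in[n]\times\{\pm1\}$ has probability $p/(2n)$. These $2n+1\le\kappa$ contexts form one group for every monitor. Any other contexts have probability zero. Costs and $\alpha$ are zero.

At the sampled context $s$, a record has platform score $\phi(d)\mathbf 1\{s=o\}$ and monitor scores $z_i\phi(d)/\theta$, where:

- At $o$, every $z_i$ equals $-h$.
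- At $(e,\omega)$, independent signs $y_\ell$ are drawn with means $\Delta\sigma_{\ell e}$. Then $z_{2\ell-1}=\omega y_\ell$ and $z_{2\ell}=-\omega y_\ell$. Unpaired monitors have $z_i=\Delta/2$.

These records satisfy the bounds in Assumption 1.

**Load and compensation.** Define

$$A_{i,s}(x)=\sum_{c:\,c_i=\top}x_s(c)\big[\rho+(1-\rho)\mathbf 1\{|c|=r_0\}\big]\in[0,1].$$

Changing a report from $\top$ to any other action lowers the probability of executing $\top$ by $\theta$ times the bracket. The gain from this deviation is therefore $L_i-C_i$, where

$$L_i=(1-p)hA_{i,o},\qquad C_i=\frac p{2n}\sum_{e,\omega}\mathbb E[z_i\mid(e,\omega)]\,A_{i,(e,\omega)}.$$

We call $L_i$ the load and $C_i$ the compensation. Put $\beta=p\Delta/2$. For a monitor $i$ in pair $\ell$,

$$C_i=\frac\beta n\sum_e\sigma_{\ell e}\psi_{ie},\qquad \psi_{ie}=(-1)^{i-1}\big(A_{i,(e,1)}-A_{i,(e,-1)}\big)\in[-1,1].\tag{5}$$

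All monitors, paired or not, have $|C_i|\le\beta$. Both $L_i$ and $\psi_{ie}$ can be computed from the policy without knowing $\sigma$.

For $0\le r\le m$, let

$$u_r=(1-\eta)\mathbf 1\{r\ge r_0\}+\eta\frac rm,\qquad \mu_r=\frac rm\big[\rho+(1-\rho)\mathbf 1\{r=r_0\}\big].$$

If $R=|c|$ with $c\sim x_o$, then

$$U(x)=(1-p)\,\mathbb Eu_R,\qquad \frac1m\sum_iL_i=(1-p)h\,\mathbb E\mu_R.\tag{6}$$

**A policy that knows the signs.** Define $x^{(r)}$ as follows. At $o$, it recommends $\top$ to a uniformly random set of $r$ monitors. At $(e,\omega)$, it recommends $\top$ to the monitors whose $z_i$ has positive mean. All other recommendations are $\bot$.

At $(e,\omega)$, exactly $J+(m-2J)=r_0$ monitors receive $\top$. All of them are pivotal, so $C_i=\beta$ for every $i$. A monitor receives $\bot$ only where its $z_i$ has nonpositive mean, so no deviation from $\bot$ gains. By symmetry the loads are equal. Hence

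$$(1-p)h\mu_r=\varepsilon_{\rm CE}+\beta\quad\Longrightarrow\quad x^{(r)}\text{ is feasible and }U(x^\star)\ge(1-p)u_r.\tag{7}$$

**Lemma 2 (Compensation must be learned).** *Let $0<\gamma\le1/4$, $0<\delta\le\gamma/4$ and $T\ge0$. Suppose that for every $\sigma$, with probability at least $1-\delta$, a learner's output satisfies*

$$L_i-C_i\le T\ \text{ for all }i,\qquad \frac1m\sum_iL_i\ge T+\Big(\gamma+\frac{m-2J}m\Big)\beta.\tag{8}$$

*Then $I:=Np\Delta^2\ge c_\gamma(\kappa+\log(m/\delta))$, where $c_\gamma>0$ depends only on $\gamma$.*

*Proof.* Under (8), every monitor has $L_i-T\le C_i\le\beta$. Subtracting the contribution of the unpaired monitors gives

$$\sum_{i\le2J}C_i\ \ge\ \sum_{i\le2J}(L_i-T)\ \ge\ m\gamma\beta\ \ge\ 2J\gamma\beta.\tag{9}$$

*Step 1: the group size.* Draw $\sigma$ uniformly. The average of $C_i/\beta$ over paired monitors is at least $\gamma$ under (8), and is always at least $-1$. Its expectation is thus at least $\gamma-2\delta\ge\gamma/2$. Flipping one $\sigma_{\ell e}$ changes the data law by divergence at most $4I/n$. By (4) and (5), the same expectation is at most $\sqrt{2I/n}$. Therefore

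$$I\ge\gamma^2n/8.\tag{10}$$

*Step 2: the number of monitors.* Now take $\sigma_{\ell e}=\sigma_\ell$ for all $e$, with $\sigma_1,\dots,\sigma_J$ independent and uniform. Call pair $\ell$ *exposed* if it contains a monitor with $L_i>T$. For an exposed pair, take the first such monitor $i$ and guess that $\sigma_\ell$ is the sign of $\sum_e\psi_{ie}$, with ties resolved as $+1$. The exposed pairs and the guesses depend only on the output.

Under (8), such a monitor has $C_i>0$, so every guess is correct by (5). Also, each term $L_i-T$ in (9) is at most $\beta$. At least $2J\gamma$ of these terms are therefore positive, and at least $\gamma J$ pairs are exposed.

Given the data and the learner's random seed, the signs $\sigma_\ell$ are independent, with log-odds

$$\Lambda_\ell=\log\frac{1+\Delta}{1-\Delta}\ \sum_{j\le N}y_{\ell j}.$$

Here $y_{\ell j}$ is the sign drawn for pair $\ell$ in record $j$, or zero if that record has context $o$. Given $\sigma$, the sum has mean $\pm Np\Delta$ and variance at most $Np$. Thus $\mathbb E|\Lambda_\ell|\le4(I+\sqrt I)$.

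Set $\Lambda_*=32(I+\sqrt I)/\gamma$. By Markov's inequality, the expected number of pairs with $|\Lambda_\ell|>\Lambda_*$ is at most $\gamma J/8$. That number exceeds $\gamma J/2$ with probability at most $1/4$. Let $E$ be the event that at least $\gamma J/2$ exposed pairs have $|\Lambda_\ell|\le\Lambda_*$. Then $P(E)\ge3/4-\delta\ge1/2$.

The data and seed determine whether $E$ occurs. Given them, the guesses for these pairs are wrong independently, each with probability at least $e^{-\Lambda_*}/2$. Any wrong guess violates (8), so

$$\delta\ge\tfrac12\Big(1-\exp\big(-\gamma Je^{-\Lambda_*}/4\big)\Big).$$

Using $-\log(1-2\delta)\le4\delta$ and $J\ge m/4$, we obtain

$$\log(m/\delta)\le\frac{32(I+\sqrt I)}\gamma+\log\frac{64}\gamma.$$

By (10), $I\ge\gamma^2/8$, so the right side is at most $I$ times a constant depending only on $\gamma$. Combining this with (10) and $n\ge\kappa/4$ proves the lemma. □

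### C.3 Necessary Sample Sizes

*Proof of Theorem 2.* **Part (a).** Let the context be uniform on all $S$ contexts, and let all monitor scores be zero. Fix $\sigma\in\{\pm1\}^S$ and $\Delta=4\varepsilon$. At $s$, draw a sign $y$ with mean $\Delta\sigma_s$, and give action $d$ the loss $\frac12[1-y(2\phi(d)-1)]$. With $\psi_s=2\pi_x(\top\mid s)-1$, the expected loss of $x$ is

$$\frac12-\frac\Delta{2S}\sum_s\sigma_s\psi_s.$$

Its minimum is $(1-\Delta)/2$. To bound $N$, let utility be the negative loss and let costs and $\alpha$ be zero. To bound $N_{\rm ben}$, let utility be zero, let cost be the loss, and take $\alpha=(1-\Delta)/2$. In each case only the relevant sample carries information about $\sigma$. Call its size $N'$.

Meeting the target forces $S^{-1}\sum_s\sigma_s\psi_s\ge1/2$. For uniform $\sigma$, this average has expectation at least $(1-\delta)/2-\delta\ge1/4$. By (4), the expectation is at most $\sqrt{2N'\Delta^2/S}$. Hence $N'\Delta^2\ge S/32$.

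No policy meets the target for both $\sigma\equiv1$ and $\sigma\equiv-1$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-4N'\Delta^2}$. Since $\delta\le1/16$, this yields $N'\Delta^2\ge\frac18\log(1/\delta)$. The two bounds prove (a).

For the other parts, write $\xi=\varepsilon_{\rm tgt}-\varepsilon_{\rm CE}$. We may assume $\varepsilon_{\rm tgt}>0$. Indeed, a learner for regret target zero also meets every positive regret target, and the bounds below diverge as that target tends to zero.

**Part (b).** Use the instances of Appendix C.2 with

$$p=\tfrac12,\qquad\beta=8(\xi+4\varepsilon\varepsilon_{\rm CE}),\qquad\Delta=4\beta.$$

Since $\varepsilon\le1/32$, we have $\varepsilon_{\rm CE}+\beta\le8\varepsilon_{\rm tgt}\le\rho/8$. In particular $0<\Delta\le1/2$.

Choose $r_*\in\{r_0,\dots,m\}$ to minimize $\mu_r/u_r$. Then $u_{r_*}\ge1/2$ and $\mu_{r_*}\ge\rho/2$. For $1\le r<r_0$, the ratio equals $\rho/\eta\ge\rho=\mu_m/u_m$. Thus $\mu_r\ge u_r\mu_{r_*}/u_{r_*}$ for every $0\le r\le m$.

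Set $h=2(\varepsilon_{\rm CE}+\beta)/\mu_{r_*}\le1$. By (7), $U(x^\star)\ge u_{r_*}/2$. By (6), a policy meeting the target has $\mathbb Eu_R\ge u_{r_*}-2\varepsilon\ge(1-4\varepsilon)u_{r_*}$, and hence

$$\frac1m\sum_iL_i\ \ge\ (1-4\varepsilon)(\varepsilon_{\rm CE}+\beta)\ \ge\ \varepsilon_{\rm CE}-4\varepsilon\varepsilon_{\rm CE}+\tfrac78\beta\ =\ \varepsilon_{\rm tgt}+\tfrac34\beta.$$

It also has $L_i-C_i\le\varepsilon_{\rm tgt}$ for all $i$. Since $(m-2J)/m\le1/2$, Lemma 2 applies with $T=\varepsilon_{\rm tgt}$ and $\gamma=1/4$. Here $I=8N\beta^2$ and $\beta\le32\Gamma$, which proves (b).

**Part (c).** Set $p=\gamma=(1-t)/4$ and $\varepsilon'=2\varepsilon/\eta$. Take $c_1$ small enough that the hypotheses imply

$$\varepsilon'\le\gamma,\qquad\delta\le\gamma/4,\qquad2/m\le\gamma,\qquad\rho\le\gamma/4.$$

The last condition can be ensured because $\rho\le\eta/(m(1-\eta))$. Put $\beta=(\xi+\varepsilon'\varepsilon_{\rm CE})/(1-3\gamma)$. Then

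$$\varepsilon_{\rm CE}+\beta\le\frac{\varepsilon_{\rm tgt}}{1-3\gamma}\le\frac{(1-4\gamma)\rho}{1-3\gamma}\le(1-p)\rho.$$

We may therefore take $h=(\varepsilon_{\rm CE}+\beta)/((1-p)\rho)\le1$ and $\Delta=2\beta/p\le1/2$. Applying (7) with $r=m$ gives $U(x^\star)\ge1-p$.

A policy meeting the target thus has $\mathbb Eu_R\ge1-2\varepsilon$. Since $1-u_r\ge\eta(1-r/m)$, it has $\mathbb ER/m\ge1-\varepsilon'$. Using $\mu_r\ge\rho r/m$ in (6),

$$\frac1m\sum_iL_i\ \ge\ (1-\varepsilon')(\varepsilon_{\rm CE}+\beta)\ \ge\ \varepsilon_{\rm CE}-\varepsilon'\varepsilon_{\rm CE}+(1-\gamma)\beta\ =\ \varepsilon_{\rm tgt}+2\gamma\beta.$$

Because $(m-2J)/m\le2/m\le\gamma$, Lemma 2 applies with $T=\varepsilon_{\rm tgt}$. Here $I=4N\beta^2/\gamma$ and $\beta\le8\Gamma/\eta$. Decreasing $c_1$ if necessary proves (c). □
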